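\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}

\title{\bf Exact Local Tests for Iterated Preference Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a strict partial order remains one under a sequence of least preference revisions. For a single revision by an interval order, the absence of conflicts is known to suffice. We extend this to $n$ revisions by strict partial orders, the $j$-th of which contains at most $m_j$ mutually unrelated preferences. For all positive integers $n,m_1,\ldots,m_n$, we determine exactly how many tuples must be inspected together to detect a failure. For $n$ interval orders, the number is $2n$ under refinement and $2^{n+1}-1$ under overriding revision. If such sequences are given by quantifier-free equality and rational-order formulas, with $n$ and the schema part of the input, deciding success is coNP-complete for refinement and PSPACE-complete for overriding revision.
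\end{abstract}

\section{Introduction}

A \emph{preference query} returns those tuples of a database that are best according to a binary \emph{preference relation} \cite{Ch03}. This relation is normally required to be a strict partial order (SPO). A user who is dissatisfied with the answer supplies further preferences, and may do so many times. Each time, the system has to produce a new SPO.

Chomicki and Song \cite{CS05} proposed two ways of doing so. A \emph{refinement} keeps both the old and the new preferences. An \emph{overriding revision} drops the old preferences that the new ones reverse. In both cases, closing the result transitively may destroy irreflexivity. Their main theorems state that it does not, provided that certain conflicts are absent and that one relation (for overriding, the revising one) is a single chain. Chomicki \cite{Ch07} later replaced single chains by interval orders, and observed that for two orders outside this class the absence of conflicts is no longer enough. These are the strongest preservation theorems of this kind known to us. The following situations lie outside their scope.

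\begin{example}\label{ex:make}
Over $Car(Make,Year)$, let $(x,y)\succ(x',y')$ iff $x=x'\wedge y>y'$, as in \cite{CS05}. Already with two makes, this is not an interval order. With $m$ makes, however, it contains at most $m$ preferences that are unrelated to one another.
\end{example}

\begin{example}\label{ex:seven}
A user compares seven cars, and initially holds that $1\succ2$, $\;3\succ4\succ5$ and $6\succ7$. She overrides this first with the chain $2\succ3\succ5\succ6$, and then with the chain $2\succ3\succ7\succ1\succ5\succ6$. The first revision gives the total order $1\succ\cdots\succ7$. The second creates the cycle $1\succ4\succ7\succ1$. If any one car is removed at the outset, both revisions give SPOs. So no test of the stated preferences on six cars reveals the problem.
\end{example}

We prove a preservation theorem that covers both situations. The original relation is an arbitrary SPO, possibly infinite. There are $n$ revising SPOs, and the $j$-th has at most $m_j\geq1$ mutually unrelated preferences. Interval orders are the case $m_j=1$. We show that all the revisions give SPOs iff they do so on every set of at most
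\[
2\sum_{j=1}^n m_j\quad\text{(refinement)},\qquad
\sum_{j=1}^n 2^{\,n-j+1}m_j+\varepsilon\quad\text{(overriding)}
\]
tuples, where $\varepsilon\in\{0,1,2\}$ is given explicitly. Both numbers are optimal for every choice of the parameters. The case $n=m_1=1$ yields the SPO preservation theorems mentioned above. We also obtain the optimal number for a single overriding revision when the original relation is restricted. Finally, we use the extremal examples to show that checking a sequence of overriding revisions given by formulas is PSPACE-hard, even if every revising relation is a single chain.

\section{Basic notions}

\subsection{Preference relations}

Let $U$ be the set of all tuples over a schema. A \emph{preference relation} is a subset of $U\times U$, which we also view as a directed graph. It is an \emph{SPO} if it is irreflexive and transitive. We write $TC(R)$ for the transitive closure of $R$, and $R|Y$ for $R\cap(Y\times Y)$. When an SPO $Q$ is understood, $x\succeq y$ means that $x=y$ or $(x,y)\in Q$.

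A \emph{single chain} is an SPO that totally orders a subset of $U$ and contains no other pairs. For disjoint sets or elements $A,B,\ldots$, the \emph{chain} $A>B>\cdots$ is a single chain on their union that ranks these blocks as shown, with any fixed order inside each block.

\begin{definition}
A subset $E$ of an SPO $Q$ is \emph{independent} in $Q$ if $(s,t')\notin Q$ for all distinct $(s,t),(s',t')\in E$. The \emph{matching number} $\mu(Q)$ is the supremum of the sizes of the finite independent subsets of $Q$.
\end{definition}

This is the induced matching number of the comparability graph of $Q$. The \emph{interval orders} \cite{Fi85} are exactly the SPOs with $\mu\leq1$, and they include single chains and weak orders. In Example~\ref{ex:make}, $\mu=m$.

\subsection{Preference revision}

The \emph{prioritized composition} of $P$ and $Q$ is
\[P\rhd Q=P\cup(Q\setminus P^{-1}).\]
Following \cite{CS05}, a \emph{refinement} of $Q$ with $P$ is a relation containing $P\cup Q$, and an \emph{overriding revision} is one containing $P\rhd Q$. If $TC(P\cup Q)$, resp.\ $TC(P\rhd Q)$, is irreflexive, then it is the least SPO revision of that kind. Otherwise there is no SPO revision of that kind.

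\begin{definition}
A \emph{revision sequence} consists of SPOs $Q_0,P_1,\ldots,P_n$. For $Y\subseteq U$, put
\[Q_0^Y=Q_0|Y,\qquad R_j^Y=(P_j|Y)\rhd Q_{j-1}^Y,\qquad Q_j^Y=TC(R_j^Y).\]
\emph{Overriding succeeds on $Y$} if $Q_1^Y,\ldots,Q_n^Y$ are all irreflexive, and \emph{fails on $Y$} otherwise. For \emph{refinement}, the definition is the same with $\cup$ in place of $\rhd$. When $Y=U$, we omit it.
\end{definition}

Success thus means that the least SPO revision exists at every step. Success on $Y$ depends only on the stated preferences between tuples of $Y$. Below, $R_j$ and $Q_j$ always refer to overriding.

\section{Preservation of order axioms}

\subsection{General properties}

Call $C\subseteq U$ \emph{$j$-convex} if no walk in $Q_0\cup P_1\cup\cdots\cup P_j$ leaves $C$ and returns to it.

\begin{lemma}\label{lem:restrict}
If $Y\subseteq Z$, then $R_j^Y\subseteq R_j^Z$ and $Q_j^Y\subseteq Q_j^Z$. If $C$ is $j$-convex, then $Q_i^Y|C=Q_i^{Y\cap C}$ for all $Y$ and all $i\leq j$.
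\end{lemma}
\begin{proof}
The first claim follows by induction, since $P\rhd Q$ is monotone in $Q$ and the removal of a pair depends only on that pair and $P$. For the second, each edge of $R_i^Y$ lies in $TC(Q_0\cup P_1\cup\cdots\cup P_i)$. So a walk in $R_i^Y$ with both ends in $C$ stays in $C$, and induction on $i$ applies.
\end{proof}

In particular, a failure on some $Y$ is a failure on $U$. The same clearly holds for refinement.

\begin{lemma}\label{lem:between}
Let $(s,t)$ and $(s',t')$ be distinct members of an independent subset of an SPO. If $s\succeq x\succeq t$ and $s'\succeq y\succeq t'$, then $x$ and $y$ are distinct and incomparable.
\end{lemma}
\begin{proof}
If $x\succeq y$, then $s\succeq t'$, so $s=t'$ by independence. Then $s'$ is preferred to $t$, contradicting independence. The case $y\succeq x$ is symmetric.
\end{proof}

An edge of $P\rhd Q$ is \emph{new} if it is in $P$, and \emph{old} otherwise. Two old edges of a path are \emph{successive} if no other old edge lies between them. The next lemma develops the shortest-cycle argument of \cite{CS05,Ch07}. It rests on the following observation:
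\begin{equation}\label{eq:comp}
\text{tuples comparable in $P$ or in $Q$ are joined by an edge of $P\rhd Q$.}
\end{equation}
Overriding can change the direction of a comparison, but never erases it.

\begin{lemma}\label{lem:short}
Let $P,Q$ be SPOs and $R=P\rhd Q$.
\begin{enumerate}
\item[(a)] Suppose $R$ is acyclic. On a shortest path between two tuples, new and old edges alternate. The new edges are independent in $P$. Every set of old edges, no two of which are successive, is independent in $Q$.
\item[(b)] A shortest cycle of $R$ is either a triangle with one new and two old edges, or has the form $s_1,t_1,\ldots,s_k,t_k$ with $2\leq k\leq\mu(P)$, old edges $(s_c,t_c)$ and new edges $(t_c,s_{c+1})$, indices modulo $k$. In the latter case, every pair of $Q$ between vertices of the cycle has the form $(s_c,t_c)$ or $(s_c,t_{c-1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An edge between nonconsecutive vertices would shorten the path or close a cycle. By (\ref{eq:comp}), such vertices are incomparable in both $P$ and $Q$. Transitivity of $P$ and $Q$ now forces alternation. If a new edge $(a,b)$ precedes a new edge $(a',b')$, then $a$ and $b'$ are nonconsecutive, while $(a',b)\in P$ would close a cycle. If two old edges are not successive, no end of one is consecutive with an end of the other.

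(b) The relation $R$ is asymmetric, so a cycle has at least three edges. A triangle cannot have three old edges, since $Q$ is an SPO. It cannot have two new edges, since the reverse of the third edge would then be in $P$. On a longer shortest cycle, an edge between nonconsecutive vertices would give a shorter cycle, whatever its direction. So such vertices are incomparable in $P$ and $Q$, and the edges alternate. Since $P\subseteq R$ and $R$ is asymmetric, the new edges are the only pairs of $P$ on these vertices. Hence they are independent, and $k\leq\mu(P)$. Finally, $(t_c,s_c)\notin Q$ by asymmetry, and $(t_c,s_{c+1})\in Q$ would make $s_c$ and $s_{c+1}$ comparable.
\end{proof}

From now on, $m_1,\ldots,m_n$ are positive integers, and
\[d_0=0,\qquad d_j=2m_j+2d_{j-1}=\sum_{i=1}^j2^{\,j-i+1}m_i.\]
Deriving one pair of $Q_j$ may take $m_j+1$ pairs of $Q_{j-1}$. Tracing these back separately would give a bound involving the product of the numbers $m_j+1$. We avoid the product by tracing back a whole independent set at once.

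\begin{lemma}\label{lem:support}
Suppose that $Q_i$ is irreflexive and $\mu(P_i)\leq m_i$ for $1\leq i\leq j$. For every finite independent $E\subseteq Q_j$, there is a set $Y$ with $E\subseteq Q_j^Y$ that consists of the ends of the pairs in $E$ and at most $d_j$ further tuples.
\end{lemma}
\begin{proof}
The case $j=0$ is trivial. For $j\geq1$, choose for each $(s,t)\in E$ a shortest path from $s$ to $t$ in $R_j$. By Lemma~\ref{lem:between}, vertices of different paths are distinct and incomparable in $Q_j$. By (\ref{eq:comp}), they are also incomparable in $P_j$ and in $Q_{j-1}$.

By Lemma~\ref{lem:short}(a), the new edges of all the paths together are therefore independent in $P_j$. Every inner vertex lies on a new edge, so there are at most $2m_j$ inner vertices in total.

Number the old edges along each path. The odd-numbered old edges of all the paths form an independent subset of $Q_{j-1}$, and so do the even-numbered ones. Apply the induction hypothesis to these two sets. Let $Y$ consist of the vertices of the paths and the at most $2d_{j-1}$ tuples so obtained. By Lemma~\ref{lem:restrict}, all the old edges are in $Q_{j-1}^Y$. None of them is reversed by $P_j$, so all the paths lie in $R_j^Y$.
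\end{proof}

\subsection{Refinements}

The monotonic case needs only the argument of \cite{Ch07}, applied to several relations at once.

\begin{theorem}\label{th:refine}
For every revision sequence with $\mu(P_j)\leq m_j$ for all $j$, refinement succeeds iff it succeeds on every set of at most $2(m_1+\cdots+m_n)$ tuples. For no $m_1,\ldots,m_n$ can this number be lowered.
\end{theorem}
\begin{proof}
Put $M=\sum_jm_j$. Refinement fails on $Y$ iff $Q_0\cup P_1\cup\cdots\cup P_n$ has a cycle in $Y$. Take a shortest cycle in $U$, and label each edge with one relation containing it. Suppose distinct edges $(a,b)$ and $(a',b')$ have the same label. Then $(a,b')$ is not in that relation, for it would be a loop or give a shorter cycle. So edges with the same label are independent, and in particular disjoint. Hence at most $M$ edges have labels among the $P_j$, and no two consecutive edges have the label $Q_0$. The length is thus at most $2M$.

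For optimality, take a directed cycle of length $2M$. Put every second edge in $Q_0$, and distribute the others so that $P_j$ receives $m_j$ of them.
\end{proof}

\subsection{Overriding revisions}

Define $h(m_1,\ldots,m_n)=d_n+\varepsilon$, where
\[
\varepsilon=\begin{cases}
1&\text{if $m_n=1$,}\\
2&\text{if $n\geq2$, $m_n\geq3$ is odd, and $3m_n\leq2m_{n-1}+1$,}\\
0&\text{otherwise.}
\end{cases}
\]
In particular, $h(1,\ldots,1)=2^{n+1}-1$. Our main result is the following theorem, together with its converse, Theorem~\ref{th:lower}.

\begin{theorem}\label{th:main}
For every revision sequence with $\mu(P_j)\leq m_j$ for all $j$, overriding succeeds iff it succeeds on every set of at most $h(m_1,\ldots,m_n)$ tuples.
\end{theorem}
\begin{proof}
One direction follows from Lemma~\ref{lem:restrict}. Suppose that overriding fails. For $j<n$ we have $h(m_1,\ldots,m_j)\leq d_j+2\leq d_n$, so we may assume that the first failure is at step $n$. Take a shortest cycle of $R_n$. It suffices to find a small set $Y$ that contains its vertices and has its old edges in $Q_{n-1}^Y$.

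If the cycle is a triangle, apply Lemma~\ref{lem:support} to each of its two old edges. This gives $|Y|\leq3+2d_{n-1}$, which equals $d_n+1$ if $m_n=1$ and is less than $d_n$ otherwise.

Otherwise the cycle is $s_1,t_1,\ldots,s_k,t_k$ as in Lemma~\ref{lem:short}(b), with $2\leq k\leq m_n$. If $n=1$, its $2k\leq d_1$ vertices suffice. If $k$ is even, the edges $(s_c,t_c)$ with odd $c$ are independent in $Q_{n-1}$, and so are those with even $c$. Lemma~\ref{lem:support} then gives $|Y|\leq2k+2d_{n-1}\leq d_n$.

It remains to treat $n\geq2$ and odd $k\geq3$. Let $\succeq$ refer to $Q_{n-1}$, and put $m=m_{n-1}$. Let $\pi_c$ be a shortest path from $s_c$ to $t_c$ in $R_{n-1}$. From here on, ``new'' and ``old'' refer to $R_{n-1}$.

\smallskip\noindent\emph{Splitting the paths.}
Let $F_c$ consist of $s_c$ and all $x\in\pi_c$ with $x\succeq t_{c-1}$. Let $L_c$ be the rest of $\pi_c$. Then $F_c$ is an initial segment of $\pi_c$, and $t_c\in L_c$ by Lemma~\ref{lem:short}(b). Call the edge of $\pi_c$ from $F_c$ to $L_c$ its \emph{bridge}. We claim that
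\begin{equation}\label{eq:cross}
x\in\pi_c,\ y\in\pi_{c'},\ c\neq c',\ x\succeq y
\quad\Longrightarrow\quad c'=c-1,\ x\in F_c,\ y\in L_{c-1}.
\end{equation}
Indeed, $s_c\succeq x\succeq y\succeq t_{c'}$, so $c'=c-1$ and $x\in F_c$. If $y$ were in $F_{c-1}$, we would have $s_c\succeq s_{c-1}$ or $s_c\succeq t_{c-2}$. Lemma~\ref{lem:short}(b) excludes both, as $k\geq3$.

It follows that the paths are disjoint. By (\ref{eq:comp}), every comparison in $P_{n-1}$ or $Q_{n-2}$ between different paths joins some $F_c$ with $L_{c-1}$.

\smallskip\noindent\emph{The old edges.}
Choose two-element sets $\Gamma_c\subseteq\{1,2,3,4\}$ with $\Gamma_c\neq\Gamma_{c+1}$ for all $c$ modulo $k$. Color the old edges of $\pi_c$ so that:
\begin{itemize}
\item successive old edges have different colors;
\item edges meeting $F_c$ have colors in $\Gamma_c$;
\item edges meeting $L_c$ have colors in $\{1,2,3,4\}\setminus\Gamma_{c+1}$.
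\end{itemize}
If the bridge is old, give it a color in $\Gamma_c\setminus\Gamma_{c+1}$ and alternate away from it in both directions. If the bridge is new, every old edge has two permitted colors, and we color greedily along the path.

An edge meeting $F_c$ and an edge meeting $L_{c-1}$ never share a color. Together with Lemma~\ref{lem:short}(a), this shows that each of the four color classes is independent in $Q_{n-2}$.

Let $p$ be the total number of new edges on the paths. The paths have at most $2k+2p$ vertices. Applying Lemma~\ref{lem:support} to the four classes, we obtain a set $Y$ such that all the paths lie in $R_{n-1}^Y$ and
\begin{equation}\label{eq:size}
|Y|\leq2k+2p+4d_{n-2}=d_n-2(m_n-k)+2(p-2m).
\end{equation}

\smallskip\noindent\emph{The new edges.}
We show that $p\leq2m+1$, and that equality implies $p\geq3k$. Let $M_1$ and $M_2$ be the sets of new edges on $\pi_1,\pi_3,\ldots,\pi_k$ and on $\pi_2,\pi_4,\ldots,\pi_{k-1}$, respectively. Let $N$ be the set of new edges of $\pi_k$ with both ends in $L_k$, and let $e$ be the bridge of $\pi_k$. By (\ref{eq:cross}) and Lemma~\ref{lem:short}(a), both $M_1\setminus(N\cup\{e\})$ and $M_2\cup N$ are independent in $P_{n-1}$. Hence $p\leq2m+1$.

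Suppose $p=2m+1$. Then $e$ is new and $|M_2\cup N|=m$. Also $|M_1|>m$, so $M_1$ is not independent. This can only be due to a pair $(x,y)\in P_{n-1}$ with $x\in F_1$ and $y\in L_k$. By (\ref{eq:cross}), $M_2\cup\{(x,y)\}$ is independent. Thus $|M_2|<m$, and $N\neq\emptyset$. The same argument, with $F_1$ and the bridge of $\pi_1$ in place of $L_k$ and $e$, shows that $\pi_1$ has a new edge inside $F_1$. The numbering of the cycle can start anywhere. So every $\pi_c$ has a new edge inside $F_c$, a new bridge, and a new edge inside $L_c$. Therefore $p\geq3k$.

By (\ref{eq:size}), $|Y|\leq d_n$ unless $k=m_n$ and $p=2m+1$. In that case $m_n\geq3$ is odd and $3m_n\leq2m_{n-1}+1$, so $\varepsilon=2$, and $|Y|\leq d_n+2$.
\end{proof}

Take $n=m_1=1$. Theorem~\ref{th:refine} says that refinement succeeds iff no pair is ordered in opposite ways by $Q_0$ and $P_1$. This is the \emph{compatibility} condition of \cite{CS05,Ch07}. Theorem~\ref{th:main} says that overriding succeeds iff $R_1$ has no triangle. Such a triangle is the shortest kind of hidden conflict (\emph{1-conflict} in \cite{Ch07}). So the earlier SPO preservation theorems follow, and longer hidden conflicts need not be checked.

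\subsection{Optimality}

We build the extremal sequences from components, each of which derives one designated preference.

\begin{definition}
A \emph{$j$-gadget} is a revision sequence $Q_0,P_1,\ldots,P_j$ on a finite set $X$, with distinct elements $s$ (the \emph{source}) and $t$ (the \emph{sink}), such that:
\begin{itemize}
\item overriding succeeds on $X$;
\item $s$ and $t$ occur in no pair of $P_1,\ldots,P_j$;
\item no edge of $Q_0$ enters $s$ or leaves $t$.
\end{itemize}
Its \emph{interior} is $I=X\setminus\{s,t\}$. It \emph{conducts on $Y$} if $(s,t)\in Q_j^{Y\cap X}$, and simply \emph{conducts} if it does so on $X$. It is \emph{tight} if it conducts on $X$ but on no proper subset of $X$. It is \emph{padded} if $Q_0$ has an edge from $s$ into $I$ and an edge from $I$ to $t$.
\end{definition}

Let $G^+$ and $G^-$ be disjoint $j$-gadgets, with their parts marked by superscripts. On $X^+\cup X^-$, let $Q_0=Q_0^+\cup Q_0^-$. For $1\leq i\leq j$, let $P_i$ consist of $P_i^+$, $P_i^-$, and all $(x,y)$ such that $x$ occurs in $P_i^+$ and $y$ occurs in $P_i^-$.

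Each $P_i$ is an SPO. By Lemma~\ref{lem:between}, an independent set with at least two members lies in $P_i^+$ or in $P_i^-$. So $\mu(P_i)\leq\max(\mu(P_i^+),\mu(P_i^-))$. If $P_i^+$ and $P_i^-$ are single chains, so is $P_i$.

Take $s^-$ as the source and $t^+$ as the sink, and append one of two chains as $P_{j+1}$:
\[
\begin{array}{ll}
\mathrm{AND}(G^+,G^-):& I^+>t^->s^+>I^-,\\[2pt]
\mathrm{OR}(G^+,G^-):& t^->I^+>I^->s^+.
\end{array}
\]

\begin{lemma}\label{lem:gates}
Both constructions give $(j+1)$-gadgets. $\mathrm{AND}(G^+,G^-)$ conducts on $Y$ iff both $G^+$ and $G^-$ conduct on $Y$. If $G^+$ and $G^-$ are padded, then both constructions are padded, and $\mathrm{OR}(G^+,G^-)$ conducts iff $G^+$ or $G^-$ conducts.
\end{lemma}
\begin{proof}
Up to step $j$, no edge leads from $X^-$ to $X^+$. Both sets are thus $j$-convex, and the first $j$ steps succeed by Lemma~\ref{lem:restrict}. Away from $s^-$ and $t^+$, the relation $R_{j+1}$ coincides with the chain $P_{j+1}$. No edge enters $s^-$ or leaves $t^+$. So $R_{j+1}$ is acyclic. The other conditions on a gadget, and padding, are inherited.

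A path from $s^-$ to $t^+$ in $R_{j+1}^Y$ begins with a pair $(s^-,u)\in Q_j^Y$, where $u\in I^-\cup\{t^-\}$. It ends with a pair $(v,t^+)\in Q_j^Y$, where $v\in I^+\cup\{s^+\}$. In between, it descends the chain. Hence the new gadget conducts on $Y$ iff there are such $u$ and $v$ with $(u,v)\in P_{j+1}$.

For AND, $(u,v)\in P_{j+1}$ means that $u=t^-$ and $v=s^+$. For OR, it means that $u=t^-$ or $v=s^+$. By convexity, $u=t^-$ is available iff $G^-$ conducts on $Y$, and $v=s^+$ is available iff $G^+$ does. For padded gadgets and $Y=X^+\cup X^-$, some $u$ and some $v$ are always available.
\end{proof}

\begin{lemma}\label{lem:tight}
There is a tight $j$-gadget $G(m_1,\ldots,m_j)$ with $d_j+2$ elements and $\mu(P_i)\leq m_i$ for all $i$. If $j\geq1$, it has $(s,t)\notin R_j$. If all $m_i=1$, then all $P_i$ are single chains.
\end{lemma}
\begin{proof}
For $j=0$, take $X=\{s,t\}$ and $Q_0=\{(s,t)\}$. For $j\geq1$, start with the AND of two copies of $G(m_1,\ldots,m_{j-1})$. It is tight by Lemma~\ref{lem:gates}.

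Then repeat the following step $m_j-1$ times. If $t$ is the current sink, add fresh elements $u$ and $v$, put $(t,u)$ in $P_j$ and $(u,v)$ in $Q_0$, and make $v$ the sink. This raises $\mu(P_j)$ by at most one, and adds to $R_j$ just these two edges. So the result is again a tight gadget.

The final size is $2(d_{j-1}+2)+2(m_j-1)=d_j+2$. The remaining claims are immediate from the construction.
\end{proof}

\begin{theorem}\label{th:lower}
For all positive integers $n,m_1,\ldots,m_n$, there is a revision sequence with $\mu(P_j)\leq m_j$ on a set of exactly $h(m_1,\ldots,m_n)$ tuples, such that overriding fails on this set and succeeds on all its proper subsets. If all $m_j=1$, then all $P_j$ can be taken to be single chains.
\end{theorem}
\begin{proof}
\emph{Case $\varepsilon=0$.} Here $m_n\geq2$. Take $G(m_1,\ldots,m_{n-1},m_n-1)$, which has $d_n$ elements, and add $(t,s)$ to $P_n$. This gives an SPO with $\mu\leq m_n$, and the only change to $R_n$ is the added edge. So overriding fails on $Y$ iff the gadget conducts on $Y$.

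\smallskip\noindent
\emph{Case $\varepsilon=1$.} Take the AND of two copies $G^+,G^-$ of $G(m_1,\ldots,m_{n-1})$. Identify $s^-$ with $t^+$, call the resulting element $y$, and close $Q_0$ transitively. There are $2d_{n-1}+3=d_n+1$ elements.

The closure adds only pairs from $X^+\setminus\{y\}$ to $X^-\setminus\{y\}$. Before step $n$, no edge leaves $X^-\setminus\{y\}$ and none enters $X^+\setminus\{y\}$. So $X^+$ and $X^-$ are $(n-1)$-convex, and the first $n-1$ steps succeed. A cycle of $R_n^Y$ must pass through $y$, since $P_n$ totally orders the other elements. As in Lemma~\ref{lem:gates}, the only possible cycle is $y,t^-,s^+$. It exists iff both copies conduct on $Y$. (For $n=2$ and $m_1=1$, this is Example~\ref{ex:seven}.)

\smallskip\noindent
\emph{Case $\varepsilon=2$.} Put $k=m_n$ and $f=m_{n-1}-3(k-1)/2$, a positive integer. For $c$ modulo $k$, take disjoint tight $(n-1)$-gadgets $H_c$, with source $s_c$ and sink $a_c$, and $H'_c$, with source $b_c$ and sink $t_c$. We use the same names for their underlying sets. Let $H_0$ and $H'_0$ be copies of $G(m_1,\ldots,m_{n-2},f)$. Let each of the others be a copy of the four-element gadget with $Q_0=\{(s,u),(v,t)\}$, $P_{n-1}=\{(u,v)\}$ and all earlier $P_i$ empty. The number of elements is
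\[2(2+2f+2d_{n-2})+8(k-1)=2k+2+2d_{n-1}=d_n+2.\]

Form the disjoint union of these gadgets. Add to $P_{n-1}$ all the sets $H_c\times H'_c$ and the \emph{links} $(a_c,b_{c+1})$. The result is an SPO, because in it $a_c$ has no predecessor and $b_{c+1}$ has no successor.

Call $H_c\cup H'_c$ \emph{zone} $c$. An independent subset of $P_{n-1}$ has at most $f$ pairs inside zone $0$ and at most one inside each other zone. It cannot contain two consecutive links, since $(a_c,b_c)\in P_{n-1}$. Therefore
\[\mu(P_{n-1})\leq f+(k-1)+(k-1)/2=m_{n-1}.\]

Every edge between gadgets leads from an unprimed to a primed one. So each gadget is $(n-1)$-convex, and the first $n-1$ steps succeed. The pairs of $Q_{n-1}$ between different zones lead from $H_c$ to $H'_{c+1}$. Every path of $R_{n-1}^Y$ from $H_c$ to $H'_{c+1}$ uses the link. Hence $(s_c,t_{c+1})\in Q_{n-1}^Y$ iff both $H_c$ and $H'_{c+1}$ conduct on $Y$.

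Finally, let $P_n$ be the union of the $k$ chains
\[H_c\setminus\{s_c\}\;>\;t_c\;>\;s_c\;>\;H'_c\setminus\{t_c\},\]
so that $\mu(P_n)=k$. Inside a zone, $R_n^Y$ follows the chain. A cycle must therefore pass through every zone, entering it in $H'_c$ and leaving it from $H_c$. This is possible only by entering at $t_c$ and leaving from $s_c$. So a cycle exists iff $(s_c,t_{c+1})\in Q_{n-1}^Y$ for all $c$. By tightness, this holds iff $Y$ is the whole set.
\end{proof}

\subsection{Restricting the original relation}

So far $Q_0$ has been arbitrary. For a single overriding revision, a bound on either relation is enough.

\begin{theorem}\label{th:single}
Let $a,b\in\{1,2,\ldots,\infty\}$, not both infinite. For all SPOs with $\mu(Q_0)\leq a$ and $\mu(P_1)\leq b$, overriding $Q_0$ with $P_1$ succeeds iff it succeeds on every set of at most $\max(3,\min(4a,2b))$ tuples. This number cannot be lowered. For $a=b=\infty$, no finite number suffices.
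\end{theorem}
\begin{proof}
It is enough to show that $k\leq2a$ in Lemma~\ref{lem:short}(b). If $k$ is even or $(s_1,t_k)\notin Q_0$, the pairs $(s_c,t_c)$ with odd $c$ are independent in $Q_0$. Otherwise, the pairs with even $c$, together with $(s_1,t_k)$, are independent. Either way, $\lceil k/2\rceil\leq a$.

Three tuples are needed when $Q_0$ is the chain $x>y>z$ and $P_1=\{(z,x)\}$. For finite $k$ with $2\leq k\leq\min(2a,b)$, let $c$ range over $1,\ldots,k$, with $s_{k+1}=s_1$, and take
\[P_1=\{(t_c,s_{c+1})\},\qquad Q_0=\{(s_c,t_c)\}\cup\{(s_c,t_{c-1}):c\text{ even}\}.\]
Then $\mu(P_1)=k$, and $Q_0$ is a disjoint union of $\lceil k/2\rceil$ interval orders. The relation $P_1\rhd Q_0$ is exactly a cycle of length $2k$.
\end{proof}

For instance, four tuples decide whether an interval order can be overridden by an arbitrary SPO. The overriding theorems of \cite{CS05,Ch07} do not cover this case when the two relations conflict.

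\section{Checking axiom satisfaction}

We now assume, as in \cite{CS05,Ch07}, that each attribute ranges over an infinite set of uninterpreted constants or over the rationals. The input consists of a schema and of SPOs $Q_0,P_1,\ldots,P_n$, defined by quantifier-free formulas over equality and rational-order constraints with constants. The general test given in those papers computes a formula for the transitive closure, with an exponential time bound for one revision \cite{Ch07}.

\begin{theorem}\label{th:complex}
For such inputs:
\begin{enumerate}
\item[(a)] if all $P_j$ are interval orders, deciding whether refinement succeeds is coNP-complete, with $n$ part of the input;
\item[(b)] for fixed $n,m_1,\ldots,m_n$ and inputs with $\mu(P_j)\leq m_j$, deciding whether overriding succeeds is coNP-complete;
\item[(c)] with $n$ part of the input, deciding whether overriding succeeds is PSPACE-complete. It remains so if all $P_j$ are single chains and only equality constraints occur.
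\end{enumerate}
\end{theorem}
\begin{proof}
We use the standard finite description of tuples from constraint databases \cite{KKR95}. The \emph{type} of a list of tuples records the equalities, and for rationals the order, among their values and the constants of the input. It has a description of size polynomial in the input and the length of the list, and it determines the input relations on the list. Two lists of the same type are related by an automorphism of the domains that fixes these constants.

\smallskip\noindent
(a), (b) By Theorems~\ref{th:refine} and~\ref{th:main}, a failure has a witness with polynomially many tuples. We guess its type and run the revisions on it in polynomial time.

For hardness, let $\varphi$ be a propositional formula in $q$ variables. Use tuples $(w,\tau)$, where $w$ occupies $q$ attributes and $\tau$ is a tag. Let $Q_0$ be the union of the chains $(w,\mathsf a)>(w,\mathsf b)>(w,\mathsf c)$ over all $w\in\{0,1\}^q$ satisfying $\varphi$. Let $P_1$ prefer every tuple tagged $\mathsf c$ to every tuple tagged $\mathsf a$. This is an interval order. Let the other $P_j$ be empty. Both kinds of revision fail iff $\varphi$ is satisfiable.

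\smallskip\noindent
(c) \emph{Membership.} Each $R_j$ and $Q_j$ is invariant under the automorphisms above. There are at most $2^r$ types of pairs, with $r$ polynomial in the input. The least positive length of a walk from $x$ to $v$ in $R_j$ depends only on the type of $(x,v)$. So along a shortest nonempty walk from $x$ to $y$, the vertices $v$ after the first give distinct types, and the walk has length at most $2^r$.

We now apply Savitch's recursion \cite{Sa70}. To decide whether a pair of a given type is joined by a nonempty walk of length at most $2^i$, we test for a single edge and, if $i>0$, try all extensions of the type by a midpoint. Testing an edge of $R_j$ takes evaluations of $P_j$ and one recursive call for $Q_{j-1}$. The recursion has depth $O(n(r+1))$ and uses polynomial space per level. It remains to test, for each $j$, all types of pairs $(x,x)$.

\emph{Hardness.} We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete \cite{SM73}. Let $\Phi$ be a closed prenex formula with variables $z_1,\ldots,z_q$, in this order, and matrix $\varphi$.

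For $w\in\{0,1\}^q$, let $G_w$ be the padded $0$-gadget with source $(w,\mathsf s)$, sink $(w,\mathsf t)$ and interior $\{(w,\mathsf a),(w,\mathsf b)\}$. Its edges lead from $(w,\mathsf s)$ to $(w,\mathsf a)$, from $(w,\mathsf b)$ to $(w,\mathsf t)$, and, if $\varphi(w)$ holds, from $(w,\mathsf s)$ to $(w,\mathsf t)$. For a shorter word $w$, let $G_w$ be $\mathrm{AND}(G_{w1},G_{w0})$ if $z_{|w|+1}$ is universal, and $\mathrm{OR}(G_{w1},G_{w0})$ if it is existential. Let $G$ be the $q$-gadget of the empty word, with source $s$, sink $t$ and interior $I$. By Lemma~\ref{lem:gates}, $G$ conducts iff $\Phi$ is true.

Append the chain $t>I$ as $P_{q+1}$, and the chain $I>s$ as $P_{q+2}$. Step $q+1$ succeeds, since no edge enters $s$ and the other elements are totally ordered. Only an edge from $s$ can now enter $t$, so $(s,t)\in Q_{q+1}$ iff $(s,t)\in Q_q$. Away from $t$, the relation $R_{q+2}$ is the chain $I>s$. It has edges from $t$ to all of $I$, and its only possible edge into $t$ is $(s,t)$. Hence overriding fails iff $\Phi$ is true.

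It remains to define the relations by short formulas. Tuples outside $G$ occur in no pair. A formula for $Q_0$ is immediate from $\varphi$. The source and sink of $G_w$ are $(w0\cdots0,\mathsf s)$ and $(w1\cdots1,\mathsf t)$. For $j\leq q$, the relation $P_j$ of $G$ is a single chain on all elements except the sources and sinks of the $G_w$ with $|w|=q-j$. It compares two elements:
\begin{enumerate}
\item by their prefixes of length $q-j$, the lexicographically larger first;
\item for a common prefix $w$, by their blocks in the four-block chain that defines $G_w$;
\item inside a block, by a fixed order, which we choose to be lexicographic.
\end{enumerate}
The block of an element is determined by its tag, by its bit $q-j+1$, and by whether the later bits are all $0$ or all $1$. These conditions, and the last two chains, have quantifier-free equality formulas computable in polynomial time. Since PSPACE is closed under complement, (c) follows.
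\end{proof}

\section{Related work}

The framework, and the preservation theorems for single chains, are due to \cite{CS05}. The closest results are Theorems 1 and 2 of \cite{Ch07}, which treat one revision involving an interval order. That paper also gives the four-cycle formed by two compatible SPOs, which our examples in Theorems~\ref{th:refine} and~\ref{th:single} extend. It further studies finite restrictions of preference relations, and Pareto composition, which we do not treat.

\cite{Fis21} shows that two transitive relations extend consistently to a total preorder iff they form no circular chain with a strict link. That condition ranges over chains of all lengths. \cite{HT09} gives conditions under which lexicographic compositions of several criteria yield nonempty and consistent choices. In our setting, a transitive closure is taken after every composition, so a derived preference can outlive those from which it was derived. The construction in Lemma~\ref{lem:tight} exploits this. \cite{HW21} characterizes revision operators on finite sets by postulates. Those operators break cycles by choosing which old comparisons to keep.

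Dominance and consistency for general CP-nets are PSPACE-complete \cite{GLTW08}, by reductions from planning. The hardness in Theorem~\ref{th:complex}(c) has a different source. By Lemma~\ref{lem:short}(a), each successful revision by a single chain needs only paths of at most three edges, so the difficulty comes from iteration.

\section{Conclusions and future work}

We have determined the exact number of tuples needed to witness the failure of a sequence of refinements or overriding revisions, given bounds on the matching numbers of the revising SPOs. For interval orders, this number grows linearly with the length of the sequence in the monotonic case and exponentially in the nonmonotonic case. We leave open the exact numbers for sequences that mix the two kinds of revision, and for $n\geq2$ overriding revisions when $\mu(Q_0)$ is bounded as well.

\end{document}
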